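# How Much Must an Online Learner Know about the Noise?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resler and Mansour showed that when adversarial binary losses are flipped at a uniformly distributed random rate, the regret is of order $T^{2/3}$ if the learner sees the rate and of order $T$ if it does not. We determine how far the requirement of seeing the rate can be weakened. If each rate is reported by one of $m$ symbols, through the best possible randomized rule, the minimax regret is of order $T^{2/3}(\log^{(m-1)}T)^{1/3}$, where the logarithm is iterated $m-1$ times. Hence $\log^*T\pm O(1)$ symbols are necessary and sufficient to match exact knowledge. We also find the minimax regret when the rate must be estimated from $n$ test bits. The results cover full information and bandit feedback.

## 1 Introduction

An online learner chooses one of $K$ actions in each of $T$ rounds, while an adversary assigns losses to the actions. Its *regret* is its excess loss over the best single action. Under *full information* feedback it sees all the losses after each round, and under *bandit* feedback only its own. To treat the two together we write
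$$d=\ln K\ \text{ (full information)},\qquad d=K\ \text{ (bandit)},\qquad N=T/d .$$

In the variable noise model of Resler and Mansour (2019), each binary loss is flipped with probability $(1-\epsilon)/2$ before it is observed, and $\epsilon\sim U(0,1)$ is drawn afresh in every round. They prove that the regret is $\tilde\Theta(T^{2/3}d^{1/3})$ when the learner is told $\epsilon$, and $\Theta(T)$ when it is told nothing.

A learner is rarely told a noise rate exactly. A logging system may attach a short reliability flag to each record, and a receiver may estimate the rate from a few known test bits. We call such information a *hint*, and give matching upper and lower bounds for both kinds.

In the *finite hint model*, a rule of our choice maps $\epsilon$ at random to one of $m$ symbols. Let $\lambda(x)=1+\ln x$, and let $\lambda_k$ be its $k$-fold iterate, with $\lambda_0(x)=x$. Our main result is that the best achievable regret is
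$$\Theta\Big(T^{2/3}\big(d\,\lambda_{m-1}(N)\big)^{1/3}\Big),$$
with constants independent of $T$, $K$ and $m$. The two known results are the cases $m=1$ and $m\to\infty$. Relative to exact knowledge, two symbols lose a factor $(\ln N)^{1/3}$, three lose $(\ln\ln N)^{1/3}$, and so on. No fixed alphabet attains the known-noise rate.

In the *pilot hint model*, the learner sees $n$ known bits corrupted at the current rate. The average regret first falls like $n^{-2}$. From $n\approx\ln N$ it falls only like $n^{-1/2}$, up to a logarithmic factor that we determine, and it reaches the known-noise rate at $n\approx N^{2/3}$. Figure 1 lists the results.

| Hint | Minimax regret | Size that matches known noise |
|---|---|---|
| $m$ symbols, randomized | $\Theta\big(T^{2/3}(d\,\lambda_{m-1}(N))^{1/3}\big)$ | $m=\log^*N\pm O(1)$ |
| $m$ symbols, deterministic | $\Theta\big(T^{2/3}d^{1/3}+T/m\big)$ | $m=\Theta(N^{1/3})$ |
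| One bit, coins shared with the learner | $\Theta\big(T^{2/3}d^{1/3}\big)$ | $m=2$ |
| $n$ pilot bits | $\Theta\Big(T^{2/3}d^{1/3}+\frac{T}{n^2}+\frac{T}{\sqrt n\,\ln^{3/2}(e+N/n^{3/2})}\Big)$ | $n=\Theta(N^{2/3})$ |

*Figure 1: Summary of results when the actions share a noise rate. They also hold for independent rates, except that in the last lower bound $\ln K$ is added to the logarithm.*

### Related work

The closest work is Resler and Mansour (2019). Our lower bounds build on their idea of letting the losses depend on the realized noise rate. We know of no earlier regret bounds for their model with partial knowledge of that rate.

Kocák, Neu and Valko (2016) study noisy side observations whose quality is revealed exactly, and Bhatt and Kostina (2024) study experts observed through a fixed channel. Wu, Grama and Szpankowski (2023) allow unknown varying noise, but assume that one hypothesis is always correct. Cesa-Bianchi, Shalev-Shwartz and Shamir (2011) build unbiased estimates from a random number of noisy copies of the data.

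Unbiased random rounding is standard (Alistarh et al., 2017), as are shared randomness and random thresholds in one-bit estimation (Ben-Basat et al., 2021; Lau and Scarlett, 2026). The function $\log^*$ appears, for a different reason, in the upper bound for the gradient quantizer of Mayekar and Tyagi (2020).

Our pilot bounds use the method of polynomial approximation and moment matching (Lepski et al., 1999; Cai and Low, 2011). Obtaining a hard instance by dualizing a bias–variance tradeoff follows Polyanskiy and Wu (2019). Our bandit algorithm uses the clipping and bonus technique of Zhao, Ito and Li (2025), which is why the bandit bounds carry no extra $\ln K$.

**Paper Organization:** Section 2 defines the model and states two general lemmas. Section 3 treats finite hints and Section 4 treats pilot hints. Proofs are in the appendices.

## 2 Model

Throughout, $K\ge2$ and $N\ge1$.

**Definition 1** A *hint channel* $W$ assigns to each $\epsilon\in[0,1]$ a distribution $W(\cdot\mid\epsilon)$ over hints. It is known to both players, is the same in every round, and may depend on $T$ and $K$.

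Round $t$ proceeds as follows.

1. Noise parameters $\epsilon_{1,t},\dots,\epsilon_{K,t}$ are drawn independently of the past. Each is $U(0,1)$, except in Section 3.3.
2. The adversary sees the past and these parameters, and chooses losses $\ell_{i,t}\in\{0,1\}$, possibly at random.
3. Hints $S_{i,t}\sim W(\cdot\mid\epsilon_{i,t})$ are drawn with fresh randomness. The learner sees them and chooses $I_t$.
4. Each loss is flipped independently with probability $(1-\epsilon_{i,t})/2$, giving $c_{i,t}$. The learner sees every $c_{i,t}$ (full information) or only $c_{I_t,t}$ (bandit).

The adversary in step 2 is the one used in the variable-noise lower bounds of Resler and Mansour. We consider two settings, and let $\kappa$ be the number of hints drawn per round.

1. **Common noise** ($\kappa=1$): all actions share one parameter and one hint.
2. **Independent noise** ($\kappa=K$): the pairs $(\epsilon_{i,t},S_{i,t})$ are independent across actions.

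Every numbered statement holds in both settings and for both types of feedback. The regret is
$$Regret(T)=\max_{i^\star}\ \mathbb E\sum_{t=1}^T(\ell_{I_t,t}-\ell_{i^\star,t}),$$
and $R(W)$ denotes its minimax value.

**Notations:** Expectations without a time index refer to one pair $(\epsilon,S)$. We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations that hold up to universal constants, $x_+=\max\{x,0\}$, and $x_-=(-x)_+$.

All our algorithms multiply the feedback by a weight $a(S)$ that stands in for $1/\epsilon$. Put
$$A(\epsilon)=\mathbb E[a(S)\mid\epsilon],\qquad B=\mathbb E|1-\epsilon A(\epsilon)|,\qquad V=\mathbb E\,a(S)^2 .$$

**Lemma 2** For every weight function $a$, we have $R(W)\le T\big(B+6\sqrt{V/N}\big)$.

The algorithm (Appendix A) uses the hints of a round only after acting. Our lower bounds allow them to be used before acting, so the results hold under either timing.

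All our adversaries shift the mean loss of an action in proportion to a function $h(\epsilon)$. Given the hint, the true loss then shifts in proportion to $g$ and the observed loss in proportion to $u$, where
$$g(s)=\mathbb E[h(\epsilon)\mid S=s],\qquad u(s)=\mathbb E[\epsilon h(\epsilon)\mid S=s].$$

**Definition 3** Let $\delta,\eta>0$. A function $h:[0,1]\to[-1,1]$ is a *$(\delta,\eta)$-witness* for $W$ if $\mathbb Eh\ge\delta$ and
$$\kappa\,\mathbb E\big(u(S)^2/\eta-g(S)\big)_+\le \mathbb Eh/100 .$$

The second condition holds whenever $u^2\le\eta g$. This inequality bounds the information in an observation by a multiple of its cost, hint by hint, so the learner gains nothing by seeking out informative hints.

**Lemma 4** If $W$ has a $(\delta,\eta)$-witness, then $R(W)\ge\frac{T}{1000}\min\{\delta,\frac1{N\eta}\}$.

The proof is in Appendix B. For example, $h=\mathbb 1\{\epsilon\le\theta\}$ satisfies $0\le u\le\theta g$ and $g\le1$, so it is a $(\theta,\theta^2)$-witness for every channel. Taking $\theta=N^{-1/3}$ recovers the known-noise lower bound
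$$R(W)\gtrsim TN^{-1/3}=T^{2/3}d^{1/3}.\tag{1}$$

## 3 Finite Hint model

Let $R_m$ be the infimum of $R(W)$ over all channels with at most $m$ symbols.

### 3.1 Algorithm

The hint is an unbiased random rounding of $\min\{1/\epsilon,M\}$ to one of $m$ levels, and the learner uses that level as its weight. Rounding adds no bias, so the levels are chosen to minimize the variance.

**Theorem 5** For every $m\ge1$,
$$R_m\le 9\,T^{2/3}\big(d\,\lambda_{m-1}(N)\big)^{1/3}.$$

The iterated logarithm comes from the following optimization problem. Both proofs are in Appendix C.

**Lemma 6** For $k\ge1$ and $M\ge1$,
$$\tfrac12M\lambda_k(M)\ \le\ \min_{1=x_0\le x_1\le\dots\le x_k=M}\Big\{1+\sum_{j=1}^kx_j\ln\frac{x_j}{x_{j-1}}\Big\}\ \le\ M\lambda_k(M).$$

### 3.2 Impossibility result

No choice of channel and algorithm improves Theorem 5 by more than a constant factor.

**Theorem 7** For every $m\ge1$ and every channel $W$ with at most $m$ symbols,
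$$R(W)\gtrsim T^{2/3}\big(d\,\lambda_{m-1}(N)\big)^{1/3}.$$

By induction, $\ln^{(k)}x\le\lambda_k(x)\le2+\ln^{(k)}x$ as long as $\ln^{(k-1)}x\ge2$. Also $\lambda_k(x)$ decreases to $1$. Hence for each constant $C>9$, the least $m$ with $R_m\le CT^{2/3}d^{1/3}$ is $\log^*N\pm O_C(1)$.

The difficulty in Theorem 7 is that $W$ need not resemble a rounding rule. We look for the best witness by convex duality, and the dual variables assign a level to each symbol. For a finite set $X\subset[0,\infty)$ of levels, define
$$\phi_X(\epsilon)=\frac1\epsilon\min\{x\in X:\epsilon x\ge1\},$$
with $\phi_X(\epsilon)=\infty$ if there is no such $x$. For $\eta>0$ and $\tau\in(0,1]$, define
$$\Phi_k(\eta,\tau)=\inf_{|X|\le k}\mathbb E\big[\min\{1,\eta\phi_X(\epsilon)\}\,\mathbb 1\{\epsilon\le\tau\}\big].$$

**Lemma 8** Let $J$ be a set of at most $k$ symbols of $W$, each of positive probability. There is a function $0\le h\le\mathbb 1_{[0,\tau]}$ with $\mathbb Eh\ge\Phi_k(\eta,\tau)/4$ and $u(s)^2\le\eta g(s)$ for all $s\in J$.

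When $\tau$ is small, the most frequent symbol satisfies the constraint automatically. This leaves $m-1$ levels, and Lemma 6 applies. See Appendix D.

### 3.3 General distributions

The proofs of Lemmas 2, 4 and 8 do not use uniformity. They determine the regret for every noise distribution to within one symbol (proofs in Appendix E).

**Theorem 9** Let $\epsilon$ have any distribution on $[0,1]$, and let $\Gamma_k=\inf_{\eta>0}\{\frac1{N\eta}+\Phi_k(\eta,1)\}$. For $m\ge2$,
$$T\,\Gamma_m/8000\le R_m\le3T\,\Gamma_{m-1}.$$

**Corollary 10** If $\epsilon$ has density $2\epsilon$, then for $m\ge2$,
$$\sqrt{Td}\,N^{1/(8m+2)}\lesssim R_m\lesssim m\sqrt{Td}\,N^{1/(8m-6)}.$$

For this density, known noise gives regret $O(\sqrt{Td\ln(eN)})$, by Lemma 2 with $a=\mathbb 1\{\epsilon\ge N^{-1/2}\}/\epsilon$. So here every fixed alphabet loses a power of $T$.

### 3.4 Importance of randomizing the hint

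We return to uniform noise. The number of symbols required depends sharply on the randomness available to the channel (proof in Appendix F).

**Theorem 11** (a) The infimum of $R(W)$ over deterministic channels with $m$ symbols is $\asymp T/m+T^{2/3}d^{1/3}$.

(b) There is a random threshold $Z$, independent of $\epsilon$, such that the hint $(Z,\mathbb 1\{\epsilon\le Z\})$ gives $R(W)\le13\,T^{2/3}d^{1/3}$.

In (b) the threshold can be generated from coins shared with the learner, so only one bit is sent.

## 4 Pilot Hint model

The learner now observes $n\ge1$ known bits, each flipped independently with probability $(1-\epsilon)/2$. Equivalently, the hint is a vector $y\in\{-1,1\}^n$ of independent coordinates with mean $\epsilon$. Call this channel $W_n$, and put
$$L=\ln\big(e+N/n^{3/2}\big).$$

### 4.1 Algorithm

The sample mean locates $\epsilon$ only to within $n^{-1/2}$. However, every polynomial $A$ of degree at most $n$ has an unbiased estimate. We choose $A$ so that $\epsilon A(\epsilon)$ stays close to $1$ well below that scale, and bound the variance through the growth of $A$ near $[0,1]$ in the complex plane (Appendix G).

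**Theorem 12**
$$R(W_n)\lesssim T\Big(N^{-1/3}+\frac1{n^2}+\frac1{\sqrt n\,L^{3/2}}\Big).$$

### 4.2 Impossibility result

The witness is a Legendre kernel, which has positive mean and whose next several moments vanish (Appendix H).

**Theorem 13**
$$R(W_n)\gtrsim T\Big(N^{-1/3}+\frac1{n^2}+\frac1{\sqrt n\,(L+\ln\kappa)^{3/2}}\Big).$$

For common noise the two theorems match for all $T$, $K$ and $n$. For independent noise they match whenever $\ln K=O(L)$, and in particular for fixed $K$.

## 5 Discussion

The known-noise guarantee survives compressing the noise rate to $\log^*N$ symbols, and essentially no fewer. Measuring the rate with pilots is far more expensive than having it reported.

Two questions remain. For independent noise and very large $K$, we do not know whether the learner can profit from choosing actions whose pilots happen to be unusually informative. Our finite-hint bounds also concern one memoryless channel, and do not cover encoders that describe many rounds jointly.

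## Appendix A. Proof of Lemma 2

We may assume $0<V<\infty$. The learner draws $I_t$ from a distribution $q_t$ determined by earlier rounds, with $q_1$ uniform. Let $\mathbb E_t$ condition on those rounds, and put $Y_{i,t}=a(S_{i,t})(2c_{i,t}-1)$.

Given the noise parameters and the losses, $Y_{i,t}$ has mean $\epsilon_{i,t}A(\epsilon_{i,t})(2\ell_{i,t}-1)$. Hence $|\mathbb E_t[Y_{i,t}-(2\ell_{i,t}-1)]|\le B$, and the regret against $i^\star$ is at most
$$TB+\tfrac12\Sigma,\qquad\text{where}\quad \Sigma=\mathbb E\sum_t\langle q_t-e_{i^\star},\mathbb E_tY_t\rangle .$$
It suffices to show $\Sigma\le12\sqrt{TdV}$. Since $\mathbb E_tY_{i,t}^2=V$, replacing $Y_{i,t}$ by $Y_{i,t}\mathbb 1\{|Y_{i,t}|\le b\}$ changes its conditional mean by at most $V/b$.

**Full information.** Run exponential weights with rate $\gamma=\sqrt{\ln K/(3TV)}$ on $\hat\ell_{i,t}=Y_{i,t}\mathbb 1\{|Y_{i,t}|\le1/\gamma\}$. Since $\gamma\hat\ell_{i,t}\ge-1$, the standard bound (Lemma 3 in the arXiv version of Resler and Mansour) gives
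$$\sum_t\langle q_t-e_{i^\star},\hat\ell_t\rangle\le\frac{\ln K}\gamma+\gamma\sum_{t,i}q_{i,t}\hat\ell_{i,t}^2 .$$
Adding the truncation error $2\gamma TV$ yields $\Sigma\le\ln K/\gamma+3\gamma TV=2\sqrt{3TV\ln K}$.

**Bandit.** Run mirror descent on the simplex with potential $-2\sum_i\sqrt{q_i}$ and rate $\gamma=1/(4\sqrt{TV})$, using
$$\hat\ell_{i,t}=\frac{\mathbb 1\{I_t=i\}}{q_{i,t}}\,Y_{i,t}\mathbb 1\{|Y_{i,t}|\le b_{i,t}\}-\frac V{b_{i,t}},\qquad b_{i,t}=\frac{\sqrt{q_{i,t}}}{4\gamma}.$$
The Bregman divergence is $D(x,q)=\sum_i(\sqrt{x_i}-\sqrt{q_i})^2/\sqrt{q_i}$, and $D(e_{i^\star},q_1)\le2\sqrt K$. The mirror descent inequality (Lattimore and Szepesvári, 2020, Chapter 28) gives
$$\sum_t\langle q_t-e_{i^\star},\hat\ell_t\rangle\le\frac{2\sqrt K}\gamma+\sum_t\sup_{x\ge0}\Big\{\langle q_t-x,\hat\ell_t\rangle-\frac{D(x,q_t)}\gamma\Big\}.$$
We have $\gamma\sqrt{q_{i,t}}\,\hat\ell_{i,t}\ge-\frac14-4\gamma^2V\ge-\frac12$. Maximizing a quadratic in each $\sqrt{x_i}$ shows that the supremum equals
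$$\sum_i\frac{\gamma q_{i,t}^{3/2}\hat\ell_{i,t}^2}{1+\gamma\sqrt{q_{i,t}}\,\hat\ell_{i,t}}\le2\gamma\sum_iq_{i,t}^{3/2}\hat\ell_{i,t}^2 .$$
Since $\mathbb E_t\hat\ell_{i,t}^2\le(2V+32\gamma^2V^2)/q_{i,t}\le4V/q_{i,t}$, its conditional mean is at most $8\gamma V\sqrt K$.

Finally, $0\le\mathbb E_t[Y_{i,t}-\hat\ell_{i,t}]\le2V/b_{i,t}$. So passing from $\hat\ell_t$ to $Y_t$ costs at most $\sum_i2q_{i,t}V/b_{i,t}\le8\gamma V\sqrt K$ per round. Therefore $\Sigma\le2\sqrt K/\gamma+16\gamma TV\sqrt K=12\sqrt{TKV}$. ∎

## Appendix B. Proof of Lemma 4

Multiplying $h$ by a number in $(0,1]$ preserves the second condition of Definition 3. We may therefore assume
$$|h|\le\tfrac1{13},\qquad \mathbb Eh=\Delta:=\tfrac1{13}\min\{\delta,1/(N\eta)\}.$$
Put $\xi=(u^2/\eta-g)_+$, $\sigma=\kappa\,\mathbb E\xi$, $w=g+\xi$ and $\bar\Delta=\mathbb Ew$. Then
$$w\ge u^2/\eta,\qquad\sigma\le\Delta/100,\qquad\Delta\le\bar\Delta\le\Delta+\sigma,\qquad\eta T\bar\Delta\le d/12 .$$

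For $v\in\{-1,0,1\}^K$, adversary $v$ draws the losses independently given the noise parameters, with means $(1+v_ih(\epsilon_{i,t}))/2$. Given the past and the current hints, $\ell_{i,t}$ has mean $(1+v_ig(S_{i,t}))/2$ and $c_{i,t}$ has mean $(1+v_iu(S_{i,t}))/2$.

Fix a learner, and let $\mathcal H_t$ consist of its random seed and its observations through round $t$. Define
$$\pi_i=\frac1{T\bar\Delta}\sum_t\mathbb E\big[w(S_{i,t})\mathbb 1\{I_t=i\}\mid\mathcal H_{t-1}\big].$$
The current hints are independent of $\mathcal H_{t-1}$, and their law does not depend on $v$. So $\pi_i\in[0,1]$, and $\pi_i$ is the same function of $\mathcal H_T$ for every $v$.

We have $v_ig\ge v_iw-\xi$ and $\mathbb E\,\xi(S_{I_t,t})\le\sigma$. Hence the regret against $i^\star$ under $v$ is at least
$$\frac T2\big(\bar\Delta\,G(v,i^\star)-2\sigma\big),\qquad\text{where}\quad G(v,i^\star)=\sum_iv_i\,\mathbb E_v\pi_i-v_{i^\star}.$$
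It suffices to find $v$ and $i^\star$ with $G\ge1/20$. The regret is then at least $0.015\,T\Delta$, which proves the lemma.

Below, $v^0$ is a base adversary, $v^j$ is $v^0$ with coordinate $j$ set to $-1$, and $\mathbb P_j$ is the law of $\mathcal H_T$ under $v^j$. For $|u|\le\frac12$, the divergence of $\mathrm{Ber}(\frac{1-u}2)$ from either $\mathrm{Ber}(\frac{1+u}2)$ or $\mathrm{Ber}(\frac12)$ is at most $3u^2$.

**Bandit.** Let $v^0=(1,\dots,1,0)$. If $\sum_{i<K}\mathbb E_0\pi_i\ge\frac14$, then $G(v^0,K)\ge\frac14$. Otherwise some $j<K$ has $\mathbb E_0\pi_j\le\frac1{4(K-1)}\le\frac1{2K}$. By the chain rule,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le3\,\mathbb E_0\sum_tu(S_{j,t})^2\mathbb 1\{I_t=j\}\le3\eta T\bar\Delta\,\mathbb E_0\pi_j\le\tfrac18 .$$
Pinsker's inequality gives $\mathbb E_j\pi_j\le\frac12$. Thus $G(v^j,j)\ge1-\mathbb E_j\pi_j\ge\frac12$.

**Full information.** Let $v^0=(0,\dots,0)$ for common noise and $v^0=(1,\dots,1)$ for independent noise. Under $v^0$ and each $v^j$, the feedback bits are independent given the hints. For common noise this is because all but at most one of them are independent fair coins. Therefore
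$$\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le3\eta T\bar\Delta\le\tfrac14\ln K .$$

The events $E_j=\{\pi_j>\sum_{i\ne j}\pi_i\}$ are disjoint, so some $j$ has $\mathbb P_0(E_j)\le1/K$. If $\mathbb P_j(E_j)\ge0.9$, data processing would give a divergence of at least $0.9\ln K-0.33>\frac14\ln K$, since the binary entropy of $0.9$ is below $0.33$. Hence $\mathbb P_j(E_j^c)\ge0.1$.

For common noise $\sum_i\pi_i=1$, so $G(v^j,j)=\mathbb E_j[1-\pi_j]\ge\frac12\mathbb P_j(E_j^c)$. For independent noise, $G(v^j,j)=\mathbb E_j[1-\pi_j+\sum_{i\ne j}\pi_i]\ge\mathbb P_j(E_j^c)$. In both cases $G\ge1/20$. ∎

## Appendix C. Proofs of Lemma 6 and Theorem 5

For $c,x\ge1$ we have $\lambda(cx)=\lambda(x)+\ln c\le c\lambda(x)$. By induction,
$$1\le\lambda_k(x)\le x,\qquad\lambda_k(cx)\le c\,\lambda_k(x).\tag{2}$$

**Lemma 6.** The upper bound is immediate for $k=1$. To pass from $k$ to $k+1$, take the best sequence ending at $y=M/\lambda_k(M)$ and append $M$. Its value is at most
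$$y\lambda_k(y)+M\ln(M/y)\le M+M\ln\lambda_k(M)=M\lambda_{k+1}(M).$$

For the lower bound, let $f_j=\big(1+\sum_{i\le j}x_i\ln(x_i/x_{i-1})\big)/x_j$. We show by induction that $\lambda_j(x_j)\le2f_j$, which holds for $j=0$. With $r=x_j/x_{j-1}$ we have $f_j=f_{j-1}/r+\ln r$. By (2) and the inequality $1+\ln z\le z$,
$$\lambda_j(x_j)=1+\ln\lambda_{j-1}(rx_{j-1})\le1+\ln(2rf_{j-1})=1+\ln\frac{2f_{j-1}}r+2\ln r\le2f_j .$$
The case $j=k$ is the claim. ∎

**Theorem 5.** For $m=1$ the bound is $9T$. For $m\ge2$, put $\Lambda=\lambda_{m-1}(N)$ and $M=(N/\Lambda)^{1/3}\in[1,N]$. Let $x_0,\dots,x_{m-1}$ attain the minimum in Lemma 6.

Let $S$ be one of the two levels adjacent to $\min\{1/\epsilon,M\}$, chosen at random so that its mean is $\min\{1/\epsilon,M\}$. Take $a(S)=S$. Then $B=1/(2M)$. If $1/\epsilon\in[x_{j-1},x_j]$, then $\mathbb E[S^2\mid\epsilon]\le x_j/\epsilon$. Therefore
$$V\le M+\sum_jx_j\ln(x_j/x_{j-1})\le2M\Lambda .$$
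Lemma 2 gives $R(W)\le(\frac12+6\sqrt2)\,T/M\le9T/M$. ∎

## Appendix D. Proofs of Lemma 8 and Theorem 7

**Lemma 8.** For $0\le h\le\mathbb 1_{[0,\tau]}$, $\mu_s>0$ and $b_s\ge0$, define
$$\mathcal L(h;\mu,b)=\mathbb Eh+\sum_{s\in J}\Pr[S=s]\Big(\mu_sg(s)-b_su(s)+\frac{\eta b_s^2}{4\mu_s}\Big).$$
Minimizing over $b_s$ turns the bracket into $\mu_s(g(s)-u(s)^2/\eta)$. So $\inf_{\mu,b}\mathcal L$ equals $\mathbb Eh$ if $h$ satisfies the constraints, and $-\infty$ otherwise.

The function $\mathcal L$ is continuous and convex in $(\mu,b)$. It is affine and weak-* continuous in $h$, which ranges over a convex weak-* compact set. By Sion's minimax theorem, it suffices to show $\max_h\mathcal L\ge\Phi_k(\eta,\tau)/4$ for each $(\mu,b)$.

Put $x_s=b_s/\mu_s$, $X=\{x_s:s\in J\}$ and $r(\epsilon)=\sum_{s\in J}W(s\mid\epsilon)\mu_s(\epsilon x_s-1)$. Then
$$\mathcal L=\mathbb E\Big[h(\epsilon)(1-r(\epsilon))+\frac\eta4\sum_{s\in J}W(s\mid\epsilon)\mu_sx_s^2\Big].$$
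Choose $h=\mathbb 1\{\epsilon\le\tau,\ r(\epsilon)<1\}$, which makes the integrand nonnegative. Fix $\epsilon\le\tau$. If $r(\epsilon)\le0$, the integrand is at least $1$.

If $r(\epsilon)>0$, then $\phi_X(\epsilon)$ is finite, and every $s\in J$ satisfies
$$x_s^2\ge\phi_X(\epsilon)(\epsilon x_s-1).$$
Indeed, either the right side is negative, or $\epsilon x_s\ge1$ and so $\phi_X(\epsilon)\le x_s/\epsilon$. The integrand is then at least $(1-r)_++r\eta\phi_X/4\ge\min\{1,\eta\phi_X/4\}$. Taking expectations completes the proof. ∎

**Theorem 7.** The case $m=1$ is contained in Theorem 11(a), whose proof is independent of this one. Let $k=m-1\ge1$ and $\Lambda=\lambda_k(N)$, and let $N_0\ge6$ be a large universal constant. If $\Lambda\le N_0$, the claim follows from (1).

Suppose $\Lambda>N_0$, so that $N>N_0$. Since $\lambda(x)\le x/2$ for $x\ge6$, we have $N\ge2^k\Lambda$, and so $m\le\log_2N$. Put
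$$\theta=(\Lambda/N)^{1/3},\qquad\tau=N^{-1/4},\qquad\eta=\theta^2/\Lambda=1/(N\theta).$$
Because $\Lambda\le1+\ln N$, taking $N_0$ large ensures
$$\tau/\theta\ge N^{1/13}\ge4,\qquad m\tau^3\le\eta .$$

Let $s_0$ be a symbol of probability at least $1/m$, and apply Lemma 8 to the other symbols of positive probability. For the resulting $h$, Cauchy–Schwarz gives
$$u(s_0)^2\le\mathbb E[\epsilon^2h\mid S=s_0]\,g(s_0)\le m\tau^3g(s_0)\le\eta g(s_0).$$
So $u^2\le\eta g$ almost surely. We show that $\Phi_k(\eta,\tau)\ge\theta/52$. Then $h$ is a $(\theta/208,\eta)$-witness, and Lemma 4 gives $R(W)\gtrsim T\theta$, as required.

Fix $X$ with $|X|\le k$. The function $\phi_X$ is nonincreasing. If $\eta\phi_X(\theta)\ge1$, the expectation defining $\Phi_k$ is at least $\theta$. Otherwise it is at least $\eta\int_\theta^\tau\phi_X$, and $X$ contains an element that is at least $1/\theta$.

In the second case, move each element of $X$ to the nearest point of $[1/\tau,1/\theta]$. This does not increase $\phi_X$ on $(\theta,\tau)$. List the resulting levels, with repetitions if needed, as $x_1\le\dots\le x_k=1/\theta$, and put $x_0=1/\tau$. Lemma 6, applied to the numbers $\tau x_j$, gives
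$$\int_\theta^\tau\phi_X\ge\sum_{j=1}^kx_j\ln\frac{x_j}{x_{j-1}}\ge\frac{\lambda_k(\tau/\theta)}{2\theta}-\frac1\tau\ge\frac{\lambda_k(\tau/\theta)}{4\theta}.$$
Finally $\lambda(N)\le13\lambda(\tau/\theta)$, so (2) gives $\Lambda\le13\lambda_k(\tau/\theta)$. Hence $\eta\int_\theta^\tau\phi_X\ge\eta\Lambda/(52\theta)=\theta/52$. ∎

## Appendix E. Proofs of Theorem 9 and Corollary 10

**Theorem 9.** For the lower bound, take $\eta=2/(N\Gamma_m)$. The definition of $\Gamma_m$ gives $\Phi_m(\eta,1)\ge\Gamma_m/2$. Lemma 8, applied to all symbols of positive probability, gives a $(\Gamma_m/8,\eta)$-witness. Now apply Lemma 4.

For the upper bound, fix $\eta$ and $X$ with $|X|\le m-1$. When $\eta\phi_X(\epsilon)<1$, let $x$ be the least level with $\epsilon x\ge1$, and send $S=x$ with probability $1/(\epsilon x)$. In all other cases send $S=0$. With $a(S)=S$ we get $B+\eta V=\mathbb E\min\{1,\eta\phi_X\}$. Apply Lemma 2, use $6\sqrt{V/N}\le3\eta V+3/(N\eta)$, and take the infimum over $X$ and $\eta$. ∎

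**Corollary 10.** Put $r=N^{1/(4k+1)}$ and $\eta=r^{-2k-1}$, so that $1/(N\eta)=r^{-2k}$. The levels $r,r^2,\dots,r^k$ give
$$\Phi_k(\eta,1)\le r^{-2k}+2k\eta r=(2k+1)r^{-2k}.$$

Conversely, any $k$ levels miss one of the intervals $[r^j,r^{j+1})$ with $0\le j\le k$. Then $\phi_X\ge r^{2j+1}$ on the event $\epsilon\le r^{-j}$, which has probability $r^{-2j}$. So $\Phi_k(\eta,1)\ge r^{-2k}$.

Since $\Phi_k$ is nondecreasing in $\eta$, it follows that $r^{-2k}\le\Gamma_k\le(2k+2)r^{-2k}$. As $Tr^{-2k}=\sqrt{Td}\,N^{1/(8k+2)}$, Theorem 9 gives the claim. ∎

## Appendix F. Proof of Theorem 11

Put $M=N^{1/3}$.

**(a), upper bound.** Send $j$ when $(\frac{j-1}m)^2<\epsilon\le(\frac jm)^2$, and let $a(j)=\min\{(m/j)^2,M\}$. Cell $j$ has length at most $2j/m^2$, and on it
$$0\le1-\epsilon a(j)\le2/j+(1-\epsilon M)_+ .$$
Thus $B\le4/m+1/(2M)$. Also $a\le\min\{1/\epsilon,M\}$, so $V\le2M$. Lemma 2 gives $R(W)\le4T/m+9T/M$.

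**(a), lower bound.** A deterministic channel partitions $[0,1]$ into at most $m$ measurable cells. Split a cell of measure $p>0$ at a median $c$ into a lower half $C^-$ and an upper half $C^+$, and put $I^\pm=\int_{C^\pm}\epsilon\,d\epsilon$. Each half has measure $p/2$ and lies on one side of $c$, so $\int_{C^\pm}|\epsilon-c|\,d\epsilon\ge p^2/8$. Hence $I^+-I^-\ge p^2/4$, while $I^+\le p/2$.

Set $h=1$ on $C^-$ and $h=-I^-/I^+$ on $C^+$. Over the cell, $\int\epsilon h=0$ and
$$\int h=\frac p2\cdot\frac{I^+-I^-}{I^+}\ge\frac{p^2}4 .$$
Doing this in every cell gives $u=0$, $g\ge0$ and $\mathbb Eh\ge1/(4m)$. So $h$ is a $(1/(4m),\eta)$-witness for every $\eta$. Lemma 4 and (1) give the claim.

**(b).** Let $Z$ have density $\frac12M^{-1/2}z^{-3/2}$ on $[1/M,\infty)$, and let $a=2\sqrt{M/Z}\,\mathbb 1\{\epsilon\le Z\}$. Then
$$A(\epsilon)=\int_{\max\{\epsilon,1/M\}}^\infty z^{-2}\,dz=\min\{1/\epsilon,M\},$$
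so $B=1/(2M)$. Since $\Pr[\epsilon\le Z\mid Z]\le Z$, we have $V\le4M$. Lemma 2 gives $R(W)\le13T/M$. ∎

## Appendix G. Proof of Theorem 12

We first show that for every integer $1\le k\le n/144$ there is a weight function with
$$B\le32n/k^3,\qquad V\le213\sqrt n\,e^{148k^2/n}.\tag{3}$$

**Unbiased estimates.** Let $A$ be a real polynomial of degree at most $n$. There is a unique symmetric multilinear polynomial $a$ in $n$ variables with $a(z,\dots,z)=A(z)$. Write $A_j(x)=A^{(j)}(x)/j!$. By uniqueness, for every $x$,
$$a(y)=\sum_jA_j(x)\binom nj^{-1}\sum_{|J|=j}\prod_{i\in J}(y_i-x).$$
When $\epsilon=x$, the products are orthogonal and have second moments $(1-x^2)^j\le1$. Hence
$$\mathbb E[a\mid\epsilon=x]=A(x),\qquad\mathbb E[a^2\mid\epsilon=x]\le\sum_jA_j(x)^2\binom nj^{-1}.\tag{4}$$

**Bias.** Let $H$ be the polynomial of degree $2(k-1)$ defined by the Jackson kernel,
$$H(\sin^2\omega)=\Big(\frac{\sin k\omega}{k\sin\omega}\Big)^4 .$$
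Put $\rho=k/n$ and $Q(z)=H(z(z+\rho)/16)$. Since $Q(0)=1$, the function $A(z)=(1-Q(z))/z$ is a polynomial of degree less than $4k\le n$. For $x\in(0,1]$,
$$0\le Q(x)\le\min\big\{1,\big(16/(k^2\rho x)\big)^2\big\}.$$
So $B=\int_0^1Q\le32/(k^2\rho)=32n/k^3$.

**Growth.** We claim that
$$|Q(z)|\le e^{2k(r+\rho)}\qquad\text{whenever }x\in[0,1]\text{ and }|z-x|\le r\le1.\tag{5}$$
Let $\zeta^2=z(z+\rho)=(z+\rho/2)^2-\rho^2/4$. One of the two roots satisfies $|\zeta-z-\rho/2|\le\rho/2$, and hence $|\zeta-x|\le r+\rho$. Both $\zeta/4$ and $x/4$ lie in the disc of radius $3/4$ about $0$, where $|\arcsin'|\le2$. So $\omega=\arcsin(\zeta/4)$ has $|\mathrm{Im}\,\omega|\le(r+\rho)/2$. The ratio $\sin k\omega/(k\sin\omega)$ is an average of terms $e^{il\omega}$ with $|l|<k$, which proves (5).

**Variance.** Let $\nu=n^{-1/2}$. For $0\le j<4k$ let $r_j=2\sqrt{(j+1)/n}$, so that $2\nu\le r_j\le\frac13$. For $x\in[0,1]$ and $|z-x|\le r_j$ we have
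$$|A(z)|\le\frac5{x+\nu}\,e^{2k(3r_j+\rho)}.$$
If $x\ge2r_j$, this follows from (5), $|z|\ge x/2$ and $x\ge4\nu$. If $x<2r_j$, it follows from (5) on the circle $|z|=3r_j$, the maximum principle, and $x+\nu\le\frac52r_j$.

Cauchy's estimate and $\binom nj\ge(n/j)^j$ now give
$$A_j(x)^2\binom nj^{-1}\le\frac{25}{(x+\nu)^2}\,4^{-j}e^{12kr_j+4k^2/n}\le\frac{25e}{(x+\nu)^2}\Big(\frac e4\Big)^je^{148k^2/n},$$
where we used $12kr_j\le j+1+144k^2/n$. Summing over $j$ in (4) and integrating over $x$ proves (3).

**Tuning.** Put $U=N/n^{3/2}$ and $L'=\min\{n,L\}$, and suppose first that $U\ge1$. We show that
$$R(W_n)\lesssim Tn^{-1/2}(L')^{-3/2},$$
which is at most $T(n^{-2}+n^{-1/2}L^{-3/2})$.

Let $k=\lfloor\sqrt{nL'}/144\rfloor$. If $k=0$, then $n$ and $L'$ are bounded by a constant, and $R(W_n)\le T$ suffices. Otherwise (3) gives $B\lesssim n^{-1/2}(L')^{-3/2}$. Since $148k^2/n\le L/100$, it also gives
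$$\sqrt{V/N}\lesssim n^{-1/2}U^{-1/2}(e+U)^{1/200}\lesssim n^{-1/2}L^{-3/2}.$$
Lemma 2 completes this case.

If $U<1$, the learner keeps only $\lfloor N^{2/3}\rfloor$ of the pilots. The first case then gives regret $\lesssim TN^{-1/3}$. ∎

## Appendix H. Proof of Theorem 13

It suffices to prove each of the three terms separately. The first is (1).

For $\rho\in(0,1]$ and an integer $k$, define
$$h(\epsilon)=\frac{\mathbb 1\{\epsilon\le\rho\}}{(k+1)^2}\sum_{j=0}^k(2j+1)P_j(1-2\epsilon/\rho),\qquad\delta=\frac\rho{(k+1)^2},$$
where $P_j$ is the Legendre polynomial with $P_j(1)=1$. Since $|P_j|\le1$ on $[-1,1]$, we have $|h|\le1$. Orthogonality gives $\int hf=\delta f(0)$ for every polynomial $f$ of degree at most $k$. So the moments $\mu_j=\int\epsilon^jh$ satisfy
$$\mu_0=\delta,\qquad\mu_1=\dots=\mu_k=0,\qquad|\mu_j|\le\rho^{j+1}.$$

Write $y^J=\prod_{i\in J}y_i$. Expanding $W_n(y\mid\epsilon)=2^{-n}\prod_i(1+\epsilon y_i)$ gives
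$$\Pr[y]\,g(y)=2^{-n}\Big(\delta+\sum_{|J|>k}\mu_{|J|}\,y^J\Big),\qquad\Pr[y]\,u(y)=2^{-n}\sum_{|J|\ge k}\mu_{|J|+1}\,y^J.\tag{6}$$

**Second term.** Take $\rho=1$ and $k=n+1$. Both sums in (6) are empty, so $u=0$ and $g>0$. Thus $h$ is a $((n+2)^{-2},\eta)$-witness for every $\eta$, and $R(W_n)\gtrsim T/n^2$.

**Third term.** Take $k=\lceil24(L+\ln\kappa)\rceil\ge24$. If $k>n$, the third term is at most a constant times the second. Otherwise let $\rho=\sqrt{k/n}/e$. For $j\ge k$,
$$\binom nj\rho^{2j}\le(en\rho^2/j)^j\le e^{-j}.$$
The monomials $y^J$ are orthonormal under the uniform distribution on $\{-1,1\}^n$. Applying Cauchy–Schwarz to (6) therefore gives
$$\mathbb E\,g_-\le\rho\Big(\sum_{j>k}e^{-j}\Big)^{1/2}\le\rho e^{-k/2},\qquad\mathbb E|u|\le\rho^2\Big(\sum_{j\ge k}e^{-j}\Big)^{1/2}\le2\rho^2e^{-k/2}.$$
Since $|u|\le\rho$, we also get $\mathbb Eu^2\le2\rho^3e^{-k/2}$.

The choice of $k$ ensures $\kappa\le e^{k/24-1}$ and $\kappa N/n^{3/2}\le e^{k/24}$. For $k\ge24$ we have $200(k+1)^2\le e^{1+11k/24}$ and $k^{3/2}\le e^{k/4}$. Consequently
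$$\kappa\,\mathbb E\,g_-\le\frac\delta{200},\qquad\kappa N\,\mathbb Eu^2\le2e^{-3}k^{3/2}e^{-11k/24}\le2e^{-8}<\frac1{200}.$$
With $\eta=1/(N\delta)$, these give $\kappa\,\mathbb E(u^2/\eta-g)_+\le\delta/100$. So $h$ is a $(\delta,\eta)$-witness, and Lemma 4 yields
$$R(W_n)\ge\frac{T\delta}{1000}\gtrsim\frac T{\sqrt n\,(L+\ln\kappa)^{3/2}}.$$
∎
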